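\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,enumitem,microtype,mathpazo}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Lin}{L}
\DeclareMathOperator{\Uni}{U}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\ot}{\otimes}
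\newcommand{\tran}{^{\mathsf T}}
\newcommand{\dd}{\mathrm d}
\newcommand{\std}{\mathrm{std}}
\newcommand{\kett}[1]{\lvert #1\rangle\!\rangle}
\newcommand{\braa}[1]{\langle\!\langle #1\rvert}

\begin{document}

\title{Random purification for arbitrary symmetries\\ from a uniqueness principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walter and Witteveen showed that, for every closed group $G$ of unitaries, a single quantum channel turns each state in the span of $G$ into its $G$-twirled purification.
The channel has symmetric outputs, a simple circuit, and two closed formulas.
We derive this entire theorem from one elementary observation: a state with the symmetries of a random purification is determined by its reduced state.
The twirl, the circuit, and the formulas can then be identified by inspection, and the twirled state is never computed.
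As applications, we show that the channel is unique, and that it can be realized by attaching maximally mixed reference systems until one of them passes a symmetry test.
\end{abstract}

\section{Introduction}
A reduced state usually says little about the bipartite state that it came from.
Pure states are the familiar exception: a purification is determined by its reduced state, up to a unitary on the reference system.
Averaging over this unitary removes the remaining freedom.
Tang, Wright, and Zhandry~\cite{TWZ25} found that the average can even be prepared physically, for any number of copies.
That is, there is a channel, independent of the state $\sigma$ on $\CC^d$, that maps
\begin{align}\label{eq:iid}
  \sigma^{\ot n} \;\longmapsto\; \int_{\Uni(d)} \bigl( (I \ot U)\, \psi_\sigma\, (I \ot U^\dagger) \bigr)^{\ot n} \,\dd U,
\end{align}
where $\psi_\sigma$ purifies $\sigma$.
This \emph{random purification channel} reduces tomography of mixed states to that of pure states~\cite{PSTW25}.
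Walter and Witteveen~\cite{WW25} extended it to arbitrary symmetries and used it to learn fermionic Gaussian states.

Why does the channel work?
Two arguments are in use.
The first~\cite{TWZ25,PSTW25,WW25,CFG26} is a computation.
One expands the purification in a block decomposition of both Hilbert spaces, evaluates the twirl on each pair of blocks by Schur's lemma, and recognizes the result as the output of a circuit.
The second, due to Girardi, Mele, and Lami~\cite{GML25}, takes the channel $\rho \mapsto \sqrt R\,(\rho \ot I)\sqrt R$, with $R$ the twirl of the unnormalized maximally entangled state, and uses that $R$ commutes with the admissible inputs.
It is short and carries over to any closed group, but it does not produce a circuit.
To identify their channel with the efficient one, those authors use that the latter is already known to satisfy~\eqref{eq:iid}.
Thus, to our knowledge, every existing proof of the full theorem includes the block computation.

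In this note we remove that computation.
We show that the \emph{symmetries} of a random purification already determine it from its reduced state (Lemma~\ref{lem:unique}).
The proof takes a few lines and uses only the transpose trick.
After that, to see that a construction yields the random purification, one only has to look at its symmetries and its reduced state.

\subsection{Random purification from uniqueness}
Let $\cH$ and $\cH'$ be finite-dimensional Hilbert spaces with orthonormal bases $\ket x$ and $\ket{x'}$, indexed by the same set.
For an operator $M$ on $\cH$, we regard the transposed matrix $M\tran$ and the conjugate matrix $\bar M$ as operators on $\cH'$.
Put $\ket\Gamma = \sum_x \ket{xx'}$.
The \emph{standard purification} $\psi^\std_\rho$ of a state $\rho$ is the pure state with vector $(\sqrt\rho \ot I)\ket\Gamma$.

\begin{thm}[\cite{WW25}, group version]\label{thm:group}
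Let $G \subseteq \Uni(\cH)$ be a closed subgroup, with linear span $\CC G$, and let $\cH'$ be a copy of $\cH$.
Some channel $\cP_G \colon \Lin(\cH) \to \Lin(\cH \ot \cH')$ satisfies
\begin{align*}
  \cP_G[\rho] = \int_G (I \ot g\tran)\, \psi^\std_\rho\, (I \ot \bar g) \,\dd g
  \qquad\text{for all states } \rho \in \CC G,
\end{align*}
and has an efficient circuit whenever the Fourier transform for the action of $G$ does.
\end{thm}

We prove the stronger version for $*$-algebras~\cite[Thm.~3.1]{WW25}, with all four of its parts, as Theorem~\ref{thm:main}.
For the bare existence of the channel, our argument is comparable in length to that of~\cite{GML25}.
The saving is in the full theorem, where the same lemma also takes care of the circuit and the closed formulas.

\subsection{Applications: Trial and error, and uniqueness of the channel}
The lemma also makes it easy to verify new descriptions of the channel.
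Let $\Pi$ be the projection onto the subspace $\{(b \ot I)\ket\Gamma : b \in \CC G\}$.
In the setting of~\eqref{eq:iid}, this is the usual symmetric subspace $\Sym^n(\CC^d \ot \CC^d)$.

\begin{cor}[Random purification by trial and error]\label{cor:trial}
The following procedure halts with probability one and implements the channel $\cP_G$ constructed in Section~\ref{sec:main}, on all inputs:
\begin{enumerate}[noitemsep]
  \item Attach a reference system $\cH'$ in the maximally mixed state.
  \item Measure $\{\Pi, I - \Pi\}$.
  \item On outcome $\Pi$, output both systems. Otherwise, discard $\cH'$, keep $\cH$, and return to step~1.
\end{enumerate}
\end{cor}

No fresh input is needed after a failed attempt.
We also show that no other channel with symmetric outputs can do the job of the random purification channel (Corollary~\ref{cor:unique}).
Neither corollary is used in the proof of the main theorem.

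\paragraph*{Related work.}
Theorem~\ref{thm:main} and the circuit that we analyze are due to~\cite{WW25}, building on~\cite{TWZ25,PSTW25}; our contribution is the proof.
The square-root formula originates in~\cite{GML25}, and that approach has been adapted to passive Gaussian bosons~\cite{MGC25} and to states of bounded rank~\cite{LT26}.

Lemma~\ref{lem:unique} has several relatives.
Its first step is the classical fact that a map commuting with all right multiplications of a unital algebra is a left multiplication, the elementary case of the commutation theorem~\cite{MvN37}.
The correspondence between invariant operators and symmetric vectors is standard, see e.g.~\cite{CKR09}.
Chen, Wang, and Zhang~\cite{CWZ24} used Schur-Weyl duality to show that a test on copies of a bipartite pure state can ignore a subsystem on which the tested property is unitarily invariant, see also~\cite{SW22}.
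This is close to a dual form of the lemma for tensor powers.
It is noted in~\cite{CFG26} that the channel is a Petz recovery map for the partial trace.
Lowe and Tan~\cite[Sec.~2.3]{LT26} verify their dimension reduction channel in a similar spirit to ours, by comparing the traces of two invariant operators against permutations.
Finally, repeating a symmetry test until it succeeds is used in~\cite{BBC26} for the different task of anti-symmetrization.

\section{Preliminaries and Notation}
All Hilbert spaces have finite dimension.
The linear operators and the unitaries on $\cH$ are denoted by $\Lin(\cH)$ and $\Uni(\cH)$, and the identity channel by $\cI$.
Integrals over a closed group of unitaries refer to its Haar probability measure.

\subsection{Algebras}
Throughout, $\cA \subseteq \Lin(\cH)$ is a $*$-algebra containing $I$, and $\cB \coloneqq \cA'$ is its commutant.
The structure theorem for such algebras~\cite[Sec.~I.11]{Tak79} provides a unitary $W$ under which
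\begin{align}\label{eq:blocks}
  \cH \cong \bigoplus_\lambda \cL_\lambda \ot \cR_\lambda, \qquad
  \cA \cong \bigoplus_\lambda \Lin(\cL_\lambda) \ot I, \qquad
  \cB \cong \bigoplus_\lambda I \ot \Lin(\cR_\lambda).
\end{align}
In particular, $\cB' = \cA$.
We write $P_\lambda$ for the projection onto the summand $\lambda$, and $u_\lambda$, $b_\lambda$ for the components of $u \in \cA$, $b \in \cB$.
Fix orthonormal bases of the $\cL_\lambda$ and $\cR_\lambda$, and use the conjugate matrix $\bar W$ to identify $\cH'$ with a copy $\bigoplus_\lambda \cL'_\lambda \ot \cR'_\lambda$ of this direct sum.
Since $\bar W M\tran \bar W^\dagger = (W M W^\dagger)\tran$, we then have $\bar u \cong \bigoplus_\lambda \bar u_\lambda \ot I$ and $b\tran \cong \bigoplus_\lambda I \ot b_\lambda\tran$.

Let $\cE_{\cA\tran}$ be the Hilbert-Schmidt orthogonal projection of $\Lin(\cH')$ onto $\cA\tran$.
If a closed group $G \subseteq \Uni(\cH)$ spans $\cB$, then
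\begin{align}\label{eq:twirl}
  \cE_{\cA\tran}[M] = \int_G g\tran M \bar g \,\dd g.
\end{align}
Indeed, the average of a unitary representation is the orthogonal projection onto its fixed vectors, and here these form $(G')\tran = \cA\tran$.

\subsection{The symmetric subspace}
Each vector in $\cH \ot \cH'$ equals $\kett M \coloneqq (M \ot I)\ket\Gamma$ for exactly one $M \in \Lin(\cH)$.
In this notation, the transpose trick reads
\begin{align}\label{eq:trick}
  (A \ot B\tran)\kett M = \kett{AMB}.
\end{align}
The \emph{$\cA$-symmetric subspace} is the space of vectors fixed by $u \ot \bar u$ for all unitaries $u \in \cA$, and $\Pi$ denotes the projection onto it.
As $(u \ot \bar u)\kett M = \kett{uMu^\dagger}$ and the unitaries in $\cA$ span $\cA$, this subspace is
\begin{align}\label{eq:sym}
  \operatorname{im}\Pi = \{ \kett b : b \in \cB \}.
\end{align}

\section{A short proof of the random purification theorem}\label{sec:main}
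We call an operator $X$ on $\cH \ot \cH'$ a \emph{lift} of a state $\rho$ on $\cH$ if
\begin{enumerate}[label=(\alph*),noitemsep]
  \item it is supported on the symmetric subspace: $X = \Pi X \Pi$,
  \item it is invariant on the reference system: $[X, I \ot b\tran] = 0$ for all $b \in \cB$,
  \item its reduced state agrees with $\rho$ on $\cB$: $\tr[(b \ot I)X] = \tr[b\rho]$ for all $b \in \cB$.
\end{enumerate}

\begin{lem}[Uniqueness]\label{lem:unique}
A state has at most one lift.
\end{lem}
\begin{proof}
Let $D$ be the difference of two lifts.
By~(a) and~\eqref{eq:sym}, $D\kett I = \kett c$ for some $c \in \cB$.
By~(b) and~\eqref{eq:trick},
\begin{align*}
  D\kett b = D\,(I \ot b\tran)\kett I = (I \ot b\tran)\kett c = (c \ot I)\kett b \qquad (b \in \cB).
\end{align*}
Hence $D = D\Pi = (c \ot I)\Pi$, so $DD^\dagger = D\,(c^\dagger \ot I)$.
This has trace zero by~(c), and therefore $D = 0$.
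\end{proof}

We now give the full theorem.
Theorem~\ref{thm:group} is the case $\cA = G'$, where $\cB = \CC G$ and $W$ is the Fourier transform.

\begin{thm}[Random purification for general symmetries, {\cite[Thm.~3.1]{WW25}}]\label{thm:main}
Every unital $*$-algebra $\cA \subseteq \Lin(\cH)$ admits a channel $\cP_\cA \colon \Lin(\cH) \to \Lin(\cH \ot \cH')$ for which the following hold.
\begin{enumerate}
\item \emph{Purification:}
If $\rho \in \cA'$ is a state and $G \subseteq \Uni(\cH)$ is a closed subgroup spanning $\cA'$, then
\begin{align}\label{eq:purify}
  \cP_\cA[\rho] = (\cI \ot \cE_{\cA\tran})[\psi^\std_\rho] = \int_G (I \ot g\tran)\, \psi^\std_\rho\, (I \ot \bar g) \,\dd g.
\end{align}
\item \emph{Symmetry:}
For an arbitrary state $\rho$, the support of $\cP_\cA[\rho]$ lies in the $\cA$-symmetric subspace, and $\cP_\cA[\rho]$ commutes with $I \ot g\tran$ for every $g \in G$.
\item \emph{Efficiency:}
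Efficient circuits for $W$ and for the basis change $\ket x \mapsto \ket{x'}$ yield one for $\cP_\cA$.
\item \emph{Closed formulas:}
With $\Omega \coloneqq \sum_\lambda \frac{\dim \cL_\lambda}{\dim \cR_\lambda} P_\lambda\tran$, an arbitrary state $\rho$ is mapped to
\begin{align}\label{eq:formulas}
  \cP_\cA[\rho] = \Pi\,(\rho \ot \Omega)\,\Pi = \sqrt{\cP_\cA[I]}\,(\rho \ot I)\sqrt{\cP_\cA[I]}.
\end{align}
\end{enumerate}
\end{thm}

\begin{proof}
Let $\cP_\cA$ be the channel that measures $\lambda$, keeps $\cR_\lambda$, discards $\cL_\lambda$, and prepares the standard maximally entangled state $\Phi_\lambda$ on $\cL_\lambda \ot \cL'_\lambda$ and the maximally mixed state on $\cR'_\lambda$:
\begin{align}\label{eq:channel}
  \cP_\cA[\rho] \coloneqq \bigoplus_\lambda \Phi_\lambda \ot \rho_\lambda \ot \frac{I_{\cR'_\lambda}}{\dim \cR_\lambda},
  \qquad \rho_\lambda \coloneqq \tr_{\cL_\lambda}[P_\lambda \rho P_\lambda].
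\end{align}
For every state $\rho$, this is a lift of $\rho$.
Condition~(a) holds because $u_\lambda \ot \bar u_\lambda$ fixes the maximally entangled vector,
(b) because $b_\lambda\tran$ acts on a maximally mixed register,
and (c) because both sides equal $\sum_\lambda \tr[b_\lambda \rho_\lambda]$.
By Lemma~\ref{lem:unique}, \emph{every lift of $\rho$ equals $\cP_\cA[\rho]$}.
\begin{enumerate}
\item
The integral in~\eqref{eq:purify} is a mixture of the pure states $\kett{\sqrt\rho\, g}$, and it is a lift of $\rho$.
Condition~(a) holds because $\sqrt\rho\, g \in \cB$,
(b) because the Haar measure is invariant and $G$ spans $\cB$,
and (c) because each of these states purifies $\rho$.
So the integral equals $\cP_\cA[\rho]$.
It equals the middle expression by~\eqref{eq:twirl}.

\item
These are conditions~(a) and~(b).

\item
Apply $W$, carry out the steps that define~\eqref{eq:channel} while copying the outcome $\lambda$ to the reference system, and apply $W^\dagger \ot \bar W^\dagger$.
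A circuit for $\bar W$ is the basis change $\ket{x'} \mapsto \ket x$ followed by the circuit for $W$ with all gates conjugated.%
\footnote{The circuit and the cost model are those of~\cite{WW25}. In particular, $\ket x$ is the computational basis, and preparing a maximally entangled or maximally mixed state on the registers labeled by a known $\lambda$ counts as efficient.}

\item
By~\eqref{eq:channel},
\begin{align}\label{eq:PI}
  \cP_\cA[I] = \sum_\lambda \frac{\dim \cL_\lambda}{\dim \cR_\lambda}\, Q_\lambda,
  \qquad Q_\lambda \coloneqq \Phi_\lambda \ot I_{\cR_\lambda} \ot I_{\cR'_\lambda}.
\end{align}
The projection $\sum_\lambda Q_\lambda$ lies below $\Pi$ by~(a), and its rank is $\sum_\lambda (\dim \cR_\lambda)^2 = \dim \cB = \rk \Pi$, so it is $\Pi$.
Thus $K \coloneqq \sqrt{\cP_\cA[I]} = \Pi\,(I \ot \sqrt\Omega) = (I \ot \sqrt\Omega)\,\Pi$, and both formulas in~\eqref{eq:formulas} describe $K(\rho \ot I)K$.
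This, too, is a lift of $\rho$.
Indeed, \eqref{eq:PI} shows that $K$ commutes with $b \ot I$ and $I \ot b\tran$ for $b \in \cB$, and that $\tr_{\cH'}[K^2] = I$.
So (a) and~(b) hold, and for~(c) we have
\[
  \tr[(b \ot I)\,K(\rho \ot I)K] = \tr[(b\rho \ot I)\,K^2] = \tr[b\rho]. \qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Examples}
Three special cases show what the argument amounts to.

\paragraph{Classical states:}
Let $\cA = \cB$ be the diagonal matrices.
Condition~(a) confines a lift to the span of the $\ket{xx'}$, condition~(b) makes it diagonal, and condition~(c) says that its diagonal entries are those of $\rho$.
So $\cP_\cA$ measures $x$ and copies it.

\paragraph{Permutation-invariant states:}
Let $\cH = (\CC^d)^{\ot n}$, and let $\cA$ be spanned by the permutations of the tensor factors.
By Schur-Weyl duality, $\cB$ is spanned by the $U^{\ot n}$.
Permutation matrices are real, so the subspace~\eqref{eq:sym} is $\Sym^n(\CC^d \ot \CC^d)$.
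Lemma~\ref{lem:unique} says that only one state on this subspace commutes with all $I \ot U^{\ot n}$ and has reduced state $\sigma^{\ot n}$, and the theorem gives~\eqref{eq:iid}.

\paragraph{The maximally mixed state:}
For $\rho = I/\dim\cH$, parts~1 and~4 give
\begin{align*}
  \int_G \kett g \braa g \,\dd g = (I \ot \Omega)\,\Pi .
\end{align*}
Written out in blocks, these are the Schur orthogonality relations for the irreducible representations $\cR_\lambda$ of $G$.
The block computation takes them as an input, in the form of the rule that twirling measures $\lambda$ and depolarizes $\cR'_\lambda$.
Here they come out as a consequence.

\section{Trial and error, and uniqueness of the channel}
We end with two further uses of Lemma~\ref{lem:unique}.

\subsection{Random purification by trial and error}
The procedure of Corollary~\ref{cor:trial} works because the symmetry test does not disturb the observables in $\cB$.

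\begin{proof}[Proof of Corollary~\ref{cor:trial}]
Let $\cA = G'$ and $N = \dim\cH$.
Success and failure in one round are described by the completely positive maps
\begin{align*}
  \cS[M] = \tfrac1N\, \Pi\,(M \ot I)\,\Pi, \qquad
  \cF[M] = \tfrac1N \tr_{\cH'}\bigl[ (I - \Pi)(M \ot I)(I - \Pi) \bigr].
\end{align*}
Since $\Pi \geq \ket\Gamma\!\bra\Gamma / N$, each round succeeds with probability at least $1/N^2$.
Hence $\cF^k[\rho] \to 0$ geometrically, and the procedure halts with probability one.
Its output is $X = \sum_{k \geq 0} \cS[\cF^k[\rho]]$.

The subspace~\eqref{eq:sym} is preserved by $b \ot I$, by $I \ot b\tran$, and by their adjoints, for all $b \in \cB$.
So $\Pi$ commutes with these operators.
It follows that every $\cS[M]$, and hence $X$, satisfies~(a) and~(b), and that
\begin{align*}
  \tr\bigl[ (b \ot I)\,\cS[M] \bigr] = \tr[bM] - \tr\bigl[ b\,\cF[M] \bigr].
\end{align*}
Summed over $M = \cF^k[\rho]$, the right-hand side telescopes to $\tr[b\rho]$, which is~(c).
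Thus $X$ is a lift of $\rho$, and $X = \cP_\cA[\rho]$.
\end{proof}

This construction of a lift works for any $\cA$ and does not use the decomposition~\eqref{eq:blocks}.
It can therefore replace~\eqref{eq:channel} as the definition of the channel if only parts~1 and~2 of Theorem~\ref{thm:main} are wanted.
The expected number of rounds is at most $N^2$; we do not claim that the procedure is efficient.

\subsection{Uniqueness of the channel}
Although part~1 of Theorem~\ref{thm:main} concerns only inputs in $\cB$, together with part~2 it determines the channel on all inputs.

\begin{cor}\label{cor:unique}
Let $\cQ \colon \Lin(\cH) \to \Lin(\cH \ot \cH')$ be a channel whose outputs satisfy~(a) and~(b), and suppose that $\tr_{\cH'} \cQ[\rho] = \rho$ for all states $\rho \in \cB$.
Then $\cQ = \cP_\cA$.
\end{cor}
\begin{proof}
For a projection $p \in \cB$, put $E = \cQ^\dagger[p \ot I]$, so that $0 \leq E \leq I$.
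By linearity, the hypothesis applies to $p$ and to $I - p$, and it gives $\tr[(I - E)p] = \tr[E(I - p)] = 0$.
All four factors are positive semidefinite, so both products vanish, and $E = Ep = p$.
Since projections span $\cB$, we get $\cQ^\dagger[b \ot I] = b$ for all $b \in \cB$.
This is~(c) for every input $\rho$, so $\cQ[\rho]$ is a lift of $\rho$ and equals $\cP_\cA[\rho]$.
\end{proof}

\end{document}
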